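# Joint Task Allocation, Charging and Mobile Base Station Deployment with Private Locations and Sensing Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless powered spatial crowdsourcing (SC), a mobile base station (BS) collects data from workers and pays them with charging power. The platform must choose the BS site, the data rates and the charging powers, while locations and sensing costs are private. We give strategyproof mechanisms that make these decisions together, and we compare them with the full-information optimum.

Suppose that the BS can hover above any worker and delivers the power it promises, and that sensing costs are known within a factor $\Delta$. Under any power budget, a deterministic mechanism obtains a $1/(256\Delta)$ fraction of the optimal throughput. A randomized mechanism obtains an $\Omega(1/(1+\log\Delta))$ fraction in expectation. If throughput $R$ is worth $a_1\ln(1+a_2R)$, its expected utility loss with budget $a_1$ is at most $a_1(\ln(1+\log_2\Delta)+13)$. These bounds do not depend on the number of workers $N$, the task area or the path-loss law. For suitable budgets and utility parameters, the two randomized bounds are optimal up to a constant factor and an additive $O(a_1)$, respectively.

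If the BS controls only its radiated power, a constant fraction remains achievable when sensing is free. Finally, on irregular channels, universally strategyproof mechanisms can be forced to lose a factor $N/4$ even though no worker is dominant. This happens if $\Delta$ is unrestricted, and also if only radiated power is controlled and sensing has a suitable known positive cost.

## I. Introduction

Battery-powered devices can perform sensing tasks in remote areas if a drone or vehicle brings them connectivity and energy. Jiao *et al.* [1] modeled this arrangement as a market in which wireless charging power is the reward for data. They asked how much power the platform should supply, how tasks and power should be divided, and where the mobile BS should go when workers may lie about their locations.

Existing work answers these questions separately. In [1] and its extension [2], a Stackelberg game first fixes the rates using worst-case distances. A generalized median rule [4] then places the BS, and it is evaluated only against the best site for those rates. The planar median is now well understood: Chan, Lin and Wang [6] proved the tight $L_p$ ratio conjectured in [5]. However, better placement cannot repair rates that were planned for the wrong distances. Li *et al.* [3] optimize power and data sizes jointly, but their BS knows the workers' parameters.

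The joint problem resembles budget-feasible procurement [7], [8]. The closest result is due to Neogi, Pashkovich and Swamy [9], who consider multidimensional sellers paid in money. They combine random sampling with a Vickrey–Clarke–Groves (VCG) mechanism [12] on a restricted range. For XOS valuations, they obtain a constant fraction of a benchmark that omits the largest seller. A dominant seller forces a logarithmic loss in multi-unit procurement [10], and prior-free multiplicative guarantees for the buyer's utility fail even with one seller [11].

Payment in power adds a new difficulty. The cost of delivering one watt depends on the worker's private location and on a site shared by all workers. A distant worker with cheap sensing may ask for the same reward as a nearby worker with expensive sensing, yet cost the platform far more.

In this paper, we overcome this difficulty by using the data rate as evidence of proximity. By Shannon's formula, only a worker with a good channel can accept a high rate for a small reward. Our contributions are as follows.

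1. When the BS delivers the promised power, as in the utility model of [1], a deterministic mechanism has throughput ratio $256\Delta$ (Theorem 1). The simulations in [1] have $\Delta\le1.5$.
2. In the same model, a randomized mechanism has ratio $O(\log\Delta)$ and utility loss $a_1(\ln\ln\Delta+O(1))$ for $\Delta\ge2$ (Theorem 2). Both bounds are tight for suitable parameters (Theorem 4).
3. When the BS controls only radiated power and sensing is free, a deterministic mechanism has ratio $44$ (Theorem 3).
4. For universally strategyproof mechanisms on general channels, the dependence on $\Delta$ persists even without a dominant worker. The assumption of free sensing in item 3 cannot be dropped either (Theorem 5).

To our knowledge, these are the first guarantees for the joint problem against the full-information optimum. Several tools are borrowed. Bounding VCG payments on a restricted range follows [9], sampling follows [8], and single-parameter payments follow [13]. Ma, Meir and Parkes [14] showed that VCG extends to certain non-quasi-linear utilities, and Section V uses a related idea.

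Section II gives the model. Sections III–V present the three mechanisms. Section VI proves the lower bounds, and Section VII concludes.

## II. System Model: A Market with Private Locations and Sensing Costs

### A. Power cost model

There are $N$ workers, and the BS chooses one site $y$ from a compact set $Y$. In [1], a worker at distance $d_i$ spends $(2^{r_i/B}-1)d_i^\alpha/g+b_ir_i$ to supply rate $r_i$. The BS flies at height $h$ and spends $\kappa d_i^\alpha P_i$ to deliver power $P_i$.

We measure rates in units of $B/\ln2$, worker power in units of $h^\alpha/g$, and BS power in units of $\kappa h^{2\alpha}/g$. With path loss $\ell_i(y)=(d_i/h)^\alpha$ and $b_i$ rescaled, the two costs become
$$C_i(y,r_i)=\ell_i(y)c(r_i)+b_ir_i,\qquad X=\sum_i\ell_i(y)P_i,$$
where $c(r)=e^r-1$ and $r_i,P_i\ge0$.

We allow $\ell_i$ to be any continuous function with $\min_Y\ell_i=1$. In the line-of-sight (LoS) model above, this says that the BS can hover over any worker. The pair $(\ell_i,b_i)$ is worker $i$'s private *type*. The platform knows that $b_i\in[\underline b,\bar b]$, where $\underline b\ge0$, and we put
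$$\Delta=\frac{\max\{1,\bar b\}}{\max\{1,\underline b\}}.$$

Let $\phi(r)=c(r)/r=\int_0^1e^{rt}dt$. This function is increasing, and $\phi(0)=1$. The Jensen and Cauchy–Schwarz inequalities give
$$\phi(r)\ge e^{r/2},\qquad \phi(r/2)^2\le\phi(r).\tag{1}$$

### B. Utility functions and benchmarks

The throughput is $R=\sum_ir_i$. The utilities of worker $i$ and of the platform are
$$u_i=P_i-C_i(y,r_i),\qquad U=a_1\ln(1+a_2R)-X.$$
Let $U^*$ be the maximum of $U$ over all sites, rates and powers with every $u_i\ge0$.

For a power budget $W>0$ and a set $G$ of workers, define
$$\mathrm{OPT}(G)=\max_{y,\mathbf r}\Big\{\sum_{i\in G}r_i:\ \sum_{i\in G}\ell_i(y)C_i(y,r_i)\le W\Big\}.$$
We write $\mathrm{OPT}$ when $G$ contains all workers. A feasible solution remains feasible when restricted to a subset, so $\mathrm{OPT}(\cdot)$ is monotone and subadditive. No feasible individual rate exceeds
$$L=\ln(1+W).$$

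Fix an optimal solution $(y,\mathbf r^*)$ of value $V=\mathrm{OPT}(G)$. Call a worker in $G$ *efficient* if
$$e_i:=\ell_i(y)^2\phi(r_i^*)+\ell_i(y)b_i\le 2W/V.\tag{2}$$
Since $\sum_i r_i^*e_i\le W$, the efficient workers supply at least $V/2$.

**Proposition 1.** *Let $W=a_1$. Every outcome with $X\le W$, $R>0$ and all $u_i\ge0$ satisfies $U\ge U^*-a_1(1+\ln(\mathrm{OPT}/R))$.*

*Proof.* Costs are convex in the rates and vanish at zero. An outcome that spends $w$ therefore has throughput at most $\max\{1,w/a_1\}\mathrm{OPT}$. For $t\ge1$ we have $\ln(1+tx)\le\ln t+\ln(1+x)$ and $\ln t\le t$. Hence $U^*\le a_1\ln(1+a_2\mathrm{OPT})$. Now apply the first inequality with $t=\mathrm{OPT}/R$, and use $X\le a_1$. ∎

### C. The crowdsourcing procedure

Unlike [1], we use a single round, held when the workers know their locations. Workers report their types, and the mechanism chooses the site, rates and powers. It may give a worker rate zero, and it never verifies a report.

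**Definition 1.** A deterministic mechanism is *valid* if it has three properties.

1. *Strategyproofness:* truthful reporting maximizes each worker's utility, whatever the others report.
2. *Individual rationality:* a truthful worker has nonnegative utility.
3. *Budget feasibility:* $X\le W$ under truthful reports.

A randomized mechanism is valid if it is a distribution over valid deterministic mechanisms. In particular, it is *universally* strategyproof.

We distinguish two ways of charging. Under *closed-loop charging*, the BS delivers the promised power $P_i$. This is the model above and our default. Under *open-loop charging*, the BS commits to a radiated power $Q_i$, and the worker receives $Q_i/\ell_i(y)$ according to its true path loss. The benchmarks are the same in both cases.

## III. Joint Task Allocation and Deployment Mechanism

Our mechanism combines a price that depends on the throughput with a floor on each positive rate. For a parameter $\beta\ge1$, define
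$$\pi(R)=\max\{\sqrt{W/R},\,4\beta\},\qquad \Psi(R)=R\,\pi(R),\qquad \Psi(0)=0,$$
$$f(R)=\pi(R)\Psi(R)/W=\max\{1,\,16\beta^2R/W\}.$$
The price $\pi$ is nonincreasing, $\Psi$ is increasing, and $f$ is nondecreasing. Also, $\Psi(R/4)\le\Psi(R)/2$.

A worker is *active* if its rate is positive. A rate vector is *admissible* if it is zero or satisfies one of the following conditions.

- **(A1)** Every active worker has $\phi(r_i)\ge f(R)$.
- **(A2)** Exactly one worker is active, and $\Psi(R)\le W$.

Admissibility does not depend on the reports. It is preserved when one rate is set to zero.

> **Algorithm 1: RF (rate floor) mechanism, with parameter $\beta$ and reserve $S_0\ge0$**
>
> 1. Give each pair $(y,\mathbf r)$ with $\mathbf r\ne0$ admissible the score $\Psi(R)-\sum_iC_i(y,r_i)$. Give $\mathbf r=0$ the score $S_0$.
> 2. Choose a pair of maximum score $S$.
> 3. Let $S_{-i}$ be the maximum score subject to $r_i=0$. Deliver $P_i=C_i(y,r_i)+S-S_{-i}$.

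The maxima exist because the admissible set is closed, the score is upper semicontinuous, and costs grow exponentially.

**Proposition 2.** *RF is valid. Whenever $R>0$, it satisfies $P_i\le\pi(R)r_i$ and $\Psi(R)\le W$.*

*Proof.* Under any report, worker $i$'s utility equals the score of the chosen pair, computed with its true type, minus $S_{-i}$. The last term does not depend on its report. Truthful reporting is therefore optimal and gives $S-S_{-i}\ge0$. Inactive workers receive nothing.

Setting $r_i$ to zero shows that $S_{-i}\ge\Psi(R-r_i)-\sum_{j\ne i}C_j(y,r_j)$. Thus
$$\ell_i(y)\phi(r_i)r_i\le P_i\le\Psi(R)-\Psi(R-r_i)\le\pi(R)r_i.$$
Under (A1), every active worker consequently has
$$1\le\ell_i(y)\le\pi(R)/f(R)=W/\Psi(R).$$
Since $\sum_iP_i\le\Psi(R)$, we obtain $X\le W$ and $\Psi(R)\le W$. Under (A2), the maximizing site has $\ell_i(y)=1$ for the active worker, so $X\le\Psi(R)\le W$. ∎

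**Proposition 3.** *Let $G$ be a set of participants with $\beta/\delta\le\max\{1,b_i\}\le\beta$, where $\delta\ge1$. Then $S\ge\Psi(\mathrm{OPT}(G)/(256\delta))$.*

*Proof.* We may assume that $G$ is nonempty. Let $(y,\mathbf r^*)$ be optimal for $G$, with value $V$, and put $T=V/(32\delta)$. Write $\ell_i=\ell_i(y)$. By (2), an efficient worker has $e_i\le W/(16\delta T)$.

The inequalities $\ell_i\le\sqrt{e_i}$ and $\ell_i\beta\le\delta e_i$ give
$$\ell_i\Psi(T)\le W/4,\qquad\text{that is,}\qquad \ell_if(T)\le\pi(T)/4.\tag{3}$$
By (1), we also have $\ell_i\phi(r_i^*/2)\le\sqrt{e_i}\le\pi(T)/4$. Finally, $b_i\le\beta\le\pi(T)/4$.

Define $\omega\ge0$ by $\phi(\omega)=f(T)$, and let $\hat r_i=\max\{\omega,r_i^*/2\}$. By the preceding bounds, an efficient worker can supply any rate up to $\hat r_i$ at a cost of at most $\pi(T)/2$ per unit. The values $\hat r_i$ of the efficient workers sum to at least $V/4\ge T$.

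If some efficient worker has $\hat r_i\ge T/2$, let it alone supply rate $T/2$. This satisfies (A2), by (3). Otherwise, add efficient workers at rates $\hat r_i$ until the total first reaches $T/2$. The total is then at most $T$, so (A1) holds.

In both cases we have an admissible vector with throughput $\hat R\in[T/2,T]$. Its score at $y$ is at least
$$\Psi(\hat R)-\hat R\,\pi(T)/2\ge\Psi(\hat R)/2\ge\Psi(\hat R/4)\ge\Psi(T/8).\qquad∎$$

**Theorem 1.** *Under closed-loop charging, RF with $\beta=\max\{1,\bar b\}$ and $S_0=0$ is a valid deterministic mechanism with*
$$R\ge\frac{\mathrm{OPT}}{256\Delta}.$$
*With $W=a_1$, it achieves $U\ge U^*-a_1(\ln\Delta+7)$.*

*Proof.* Apply Propositions 2 and 3 with $\delta=\Delta$, and note that $\Psi(R)\ge S$. The utility bound follows from Proposition 1. ∎

The two-phase framework of [1] has no such guarantee. In a task area of diameter $D$, its workers plan for a path loss of at least $\bar\ell=(D/2h)^\alpha$. Their equilibrium payoffs are nonnegative, so $X\ge\bar\ell R$ and $U\le(a_1a_2-\bar\ell)R$. Thus $U\le0$ in a sufficiently large area. In contrast, $U^*$ is at least the value of serving one worker from overhead, which does not depend on $D$.

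## IV. Randomized Mechanism for Widely Varying Sensing Costs

We now reduce the factor $\Delta$ to a logarithm. Guessing the scale of the sensing costs would suffice for expected throughput. The platform's utility depends on $\ln R$, however, so we must also control the lower tail of $R$.

Let $J=1+\lfloor\log_2\Delta\rfloor$ and $\beta_j=2^j\max\{1,\underline b\}$ for $1\le j\le J$. A worker is in *class* $j$ if $\beta_j/2\le\max\{1,b_i\}<\beta_j$. It is *cheap* if $b_i\le\tau$, where $\tau=W/L\ge1$. Define the nonincreasing function
$$s(b)=\begin{cases}L/3,&b\le\tau,\\ W/(3Jb),&b>\tau.\end{cases}$$
To *serve a worker alone* means to go to a site where its reported path loss is $1$ and to give the others nothing.

> **Algorithm 2: SRF (sampled rate floor) mechanism**
>
> **If at most one worker is cheap:** serve alone the worker $i$ with the lowest cost, breaking ties by index. Its rate is $s(b_i)$, and
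> $$P_i=c(s(b_i))+b_is(b_i)+\int_{b_i}^{b'}s(t)\,dt,$$
> where $b'$ is the lowest cost of the others, or $\bar b$ if $N=1$.
>
> **Otherwise:**
> 1. Make the cheap worker of smallest index the *backup*. Make each other cheap worker an *adviser* or a *bidder* by an independent fair coin. Advisers and non-cheap workers get no task and no power.
> 2. Choose class $j$ with probability proportional to $\mathrm{OPT}(\text{advisers in class }j)$. Take $j=1$ if there are no advisers.
> 3. Run RF on the bidders with $\beta=\beta_j$ and $S_0=\Psi(L)$.
> 4. If RF activates nobody, serve the backup alone at rate $L/3$ with power $c(L/3)+W/3$.

**Theorem 2.** *Under closed-loop charging, SRF is valid and satisfies*
$$\mathbb E\ln\frac{\mathrm{OPT}}{R}\le\ln J+12.\tag{4}$$
*Consequently, $\mathbb ER\ge e^{-12}\mathrm{OPT}/J$. With $W=a_1$, it achieves $\mathbb EU\ge U^*-a_1(\ln J+13)$.*

*Proof. Incentives.* Fix the random seed, including one coin per worker, and the reports of all workers except $i$.

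Suppose that no other worker is cheap. Then the first branch is used whatever $i$ reports. A false path-loss report cannot lower its transmission cost. A winning cost report $z$ gives utility at most $(z-b_i)s(z)+\int_z^{b'}s$. Since $s$ is nonincreasing, this is at most $\int_{b_i}^{b'}s$ when $b_i\le b'$, and at most zero otherwise. These are the truthful utilities.

Now suppose that another worker is cheap. A non-cheap report gives $i$ nothing, and all cheap reports give it the same role. An adviser gets zero. A backup cannot influence whether it is used. When used, it gets at most $(\tau-b_i)L/3$, with equality for a true path-loss report. A bidder cannot influence $j$, so Proposition 2 applies. Hence truth is optimal and individually rational for a cheap worker.

It remains to check that a non-cheap worker cannot profit as a bidder. If RF activates anybody, then $\Psi(R)\ge S\ge\Psi(L)$, so $R\ge L$. Proposition 2, applied to the reported types, gives $P_i\le Wr_i/R\le\tau r_i$. This does not cover the worker's sensing cost.

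*Budget.* Convexity gives $c(L/3)\le W/3$, so the backup is affordable. In the first branch,
$$b_is(b_i)+\int_{b_i}^{\bar b}s\le\frac W3+\frac{W\ln\Delta}{3J}\le\frac{2W}3.$$
Proposition 2 covers the remaining case.

*Performance.* If nobody is cheap, then $\mathrm{OPT}\le W/\min_ib_i=3JR$. Assume from now on that somebody is cheap, so that $R\ge L/3$ always.

Let $G_j$ be the cheap workers of class $j$, excluding the cheap worker of smallest index. Put $k_j=\mathrm{OPT}(G_j)/L$ and $k=\sum_jk_j$. The non-cheap workers together can supply at most $L$, so $\mathrm{OPT}\le(k+2)L$. If $k\le20J$, then $\mathrm{OPT}/R\le66J$ and we are done. Assume $k>20J$, so that $\mathrm{OPT}\le1.1kL$.

Let $LA_j$ and $LB_j$ be the optimal throughputs of the advisers and of the bidders in $G_j$. Let $\hat\jmath$ be the chosen class, and put $Z=\max\{1,B_{\hat\jmath}\}$. We apply Proposition 3 with $\delta=2$. If RF activates somebody, then $R\ge\max\{L,LB_{\hat\jmath}/512\}$. Otherwise $S=\Psi(L)$, so $B_{\hat\jmath}\le512$. In both cases,
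$$R\ge LZ/1536.\tag{5}$$

Fix an optimal solution for each $G_j$. Its rates, divided by $L$, lie in $[0,1]$. The bidders' share of their sum has mean $k_j/2$ and variance at most $k_j/4$, and so does the advisers' share. Chebyshev's inequality gives
$$k_j\Pr[B_j<k_j/4]\le4,\qquad \Pr\Big[\sum_jA_j<k/4\Big]\le4/k.$$
For $x\ge1$, it follows that $k_j\Pr[B_j<x]\le4x$, the case $k_j\le4x$ being trivial. Since $A_j\le k_j$,
$$\Pr[B_{\hat\jmath}<x]\le\frac4k+\sum_j\frac{4k_j}{k}\Pr[B_j<x]\le\frac{20Jx}{k}.$$
Thus $\Pr[Z<x]\le20Jx/k$ for all $x>0$, and
$$\mathbb E\ln\frac{k}{20JZ}\le\int_0^\infty e^{-t}dt=1.$$
By (5), the left side of (4) is at most $1+\ln(1.1\cdot1536\cdot20J)<\ln J+12$. The other claims follow from Jensen's inequality and Proposition 1. ∎

## V. Mobile BS Deployment Mechanism under Open-Loop Charging

Under open-loop charging, the value of a payment depends on the chosen site, so utilities are not quasi-linear. When sensing is free, we can still make a worker's utility an increasing function of a common score.

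> **Algorithm 3: LOG mechanism, for $W>1$**
>
> 1. For a site $y$ and a set $G$ of $k$ workers, put $z_i=\ln\big(W/(k\ell_i(y)^2)\big)$. The score is $\sum_{i\in G}z_i$, and the empty set has score zero.
> 2. Choose $(y,G)$ of maximum score $\Phi$. Let $\Phi_{-i}$ be the maximum score without worker $i$.
> 3. For $i\in G$, put
> $$\sigma_i=\tfrac12\sqrt{W/(1+2\Phi_{-i})},\qquad \lambda_i=\ell_i(y)e^{(\Phi-\Phi_{-i})/2}.$$
> 4. Assign $r_i=\ln(1+\sigma_i/\ell_i(y))$ and radiate $Q_i=\sigma_i(2\lambda_i-\ell_i(y))$. Other workers get nothing.

**Theorem 3.** *Under open-loop charging with all $b_i=0$, there is a valid deterministic mechanism with $R\ge\mathrm{OPT}/44$. With $W=a_1$, it achieves $U\ge U^*-5a_1$.*

*Proof.* If $W\le1$, serve worker 1 alone with $Q_1=W$ and $r_1=L$. Its utility $W(1/\ell_1-\ell_1)$ is maximized, at zero, by reporting truthfully. Moreover, $L\ge W\ln2\ge\mathrm{OPT}\ln2$. For $W>1$ we use LOG. Then $\Phi\ge\ln W>0$, so $k\ge1$.

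*Incentives.* A truthful worker gets $2\sigma_i(e^{(\Phi-\Phi_{-i})/2}-1)\ge0$, whether or not it is chosen. Neither $\sigma_i$ nor $\Phi_{-i}$ depends on its report.

Suppose that a report leads to $(y,G)$ with $i\in G$. Let $\hat\ell$ and $\ell$ be its reported and true path losses at $y$. Its utility is
$$\sigma_i\Big(\frac{2\lambda_i}{\ell}-\frac{\hat\ell}{\ell}-\frac{\ell}{\hat\ell}\Big)\le2\sigma_i\Big(\frac{\lambda_i}{\ell}-1\Big).$$
Here $2\ln(\lambda_i/\ell)$ is the score of $(y,G)$ under $i$'s true type, minus $\Phi_{-i}$. No report therefore improves on the truth.

*Budget.* Removing $i$ from $G$ gives $\Phi_{-i}\ge\Phi-z_i$, so $\lambda_i\le\sqrt{W/k}$. If $k\ge2$, the removal raises the other terms by a total of $(k-1)\ln\frac{k}{k-1}\ge\ln2$. Optimality then forces every $z_i\ge\ln2$. Hence $\Phi_{-i}\ge(k-1)/2$ for all $k\ge1$. This gives $\sigma_i\le\frac12\sqrt{W/k}$ and $Q_i\le W/k$.

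*Performance.* Let $z=\Phi/k$. Then $\sigma_i/\ell_i(y)\ge e^{z_i/2}/(2\sqrt{1+2z})$. Using $\ln(1+x)\ge\frac12\ln(4x)$ and $\ln x\le x-1$, we get
$$r_i\ge\frac{z_i}4-\frac14\ln\frac{1+2z}4\ge\frac{z_i}4-\frac z8+\frac3{16}.$$
Summing gives $R\ge(1+\Phi)/8$.

Let $V=\mathrm{OPT}$ and consider the optimal site. By (1) and (2), any set of at most $V/(2e)$ efficient workers has $z_i\ge1+r_i^*/2$ for each member. If this limit allows all efficient workers, then $\Phi\ge V/4$. Otherwise, taking $\lfloor V/(2e)\rfloor$ of them gives $\Phi\ge V/(2e)-1$. Thus $R\ge V/(16e)\ge V/44$. Proposition 1 gives the utility bound. ∎

## VI. Lower Bounds and Discussions

### A. Tightness of the randomized mechanism

The first bound adapts the dominant-seller argument of [10]. It holds in the LoS model, even with public locations.

**Theorem 4.** *Let $\Delta>1$ and $b_0=\max\{1,\underline b\}$, and place all workers at one known point. Consider any closed-loop mechanism that is strategyproof and individually rational in expectation.*

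1. *If $W\le b_0$ and $\mathbb EX\le W$ on all profiles, then $\sup\mathrm{OPT}/\mathbb ER\ge(\ln\Delta)/9$.*
2. *If $a_1\le b_0$ and $a_1a_2\ge\bar b$, then $\sup(U^*-\mathbb EU)\ge a_1(\ln\ln\Delta-5)$, even without a budget.*

*The suprema are over the workers' sensing costs.*

*Proof.* In part 2, write $W=a_1$. Give worker 1 the cost $b\in[b_0,\bar b]$ and all others the cost $\bar b$. Let $x(b)$ be worker 1's expected rate and $v(b)$ the others' expected total rate.

Worker 1's truthful expected utility is convex in $b$, with derivative $-x(b)$ almost everywhere. It is nonnegative at $\bar b$. Therefore
$$\mathbb EX\ge\int_b^{\bar b}x(t)\,dt+\bar b\,v(b).\tag{6}$$
Put $\tilde x=x+2W/\bar b$ and $I(b)=W^{-1}\int_b^{\bar b}\tilde x$. The integral in (6) is at least $W(I(b)-2)$. Since $\phi(1/3)\le2$, worker 1 can supply rate $W/(3b)$ within budget $W$.

For part 1, (6) gives $v\le W/\bar b$ and $I\le3$. A ratio $\Gamma$ then requires $\tilde x(b)\ge W/(3\Gamma b)$. Integrating gives $3\ge(\ln\Delta)/(3\Gamma)$.

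For part 2, we have $U^*/W\ge\ln(a_2W/(3b))-1$. The assumption on $a_2$ gives
$$1+a_2(x+v)\le a_2\tilde x\max\{1,\bar bv/W\}.$$
Jensen's inequality and (6) now yield $\mathbb EU/W\le\ln(a_2\tilde x)-I+2$. If the loss is always at most $DW$, then almost everywhere
$$\frac{d}{db}e^{-I(b)}=\frac{\tilde x(b)}{W}e^{-I(b)}\ge\frac{e^{-D-3}}{3b}.$$
Integrating over $[b_0,\bar b]$ gives $1\ge e^{-D-3}(\ln\Delta)/3$. Hence $D\ge\ln\ln\Delta-5$. ∎

### B. Markets without a dominant worker

With monetary rewards, excluding a dominant seller restores a constant ratio [9]. We show that this fails when the reward is power. The key fact is that two workers can rarely both choose from large menus if their choices must agree. It is in the spirit of quantitative Gibbard–Satterthwaite theorems [15], but allows a worker to be excluded. Score vectors with ties form a null set and are ignored.

**Proposition 4.** *Let $\theta,\eta$ be independent vectors of independent uniform $[0,1]$ scores on a finite set of sites. Let $K\ge2$ and $0<q,q'\le1/K$. Let $M(\eta)$ and $M'(\theta)$ be measurably chosen sets of sites, each either empty or of size at least $K/q$ and $K/q'$, respectively. Define*
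$$E=\Big\{\min_{M(\eta)}\theta\le q\ \text{ and }\ \min_{M'(\theta)}\eta\le q'\Big\}.$$
*Suppose that on $E$ the two minima are always attained at the same site $\xi$. Then $\Pr[E]\le\varepsilon_K$, where $\varepsilon_K$ depends only on $K$ and tends to zero.*

*Proof.* Fix an integer $n\ge2$. We prove $\Pr[E]\le3/n+o(1)$ as $K\to\infty$, uniformly in all other data.

Let $A(\eta)=\{y\in M(\eta):\eta_y\le q'\}$. On $E$, the site $\xi$ minimizes $\theta$ on $A(\eta)$. Call $y\in A(\eta)$ *flexible* for $\eta$ if there is an absolutely continuous law $\mu$ of a score vector $\eta'$ such that:

- **(a)** almost surely, $y\in A(\eta')$ and $|A(\eta')|\le|A(\eta)|$;
- **(b)** $\mu(\eta'_z\le q')\le n/K$ for every $z\ne y$;
- **(c)** $\mu(\min_H\eta'>q')\le ne^{-K/2}$ for every set $H$ with $|H|\ge K/q'$.

The existence of $\mu$ depends only on $y$ and $|A(\eta)|$.

*Step 1: the common site is usually flexible.* Fix $\theta$ with $M'(\theta)\ne\emptyset$. For $y\in M'(\theta)$, let $F_y$ be the event that $y$ minimizes $\eta$ on $M'(\theta)$ and $\eta_y\le q'/2$. These events are disjoint and have total probability at least $1-e^{-K/2}$. Given $F_y$ and $\eta_y$, the other coordinates are independent. Each is at most $q'$ with a probability in $[q'/2,q']$.

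Let $F'_y\subseteq F_y$ be the event that $y\in A(\eta)$ but $y$ is not flexible. Suppose that $\Pr[F'_y\mid F_y]>1/n$. Then the law of $\eta$ given $F'_y$ satisfies (b) and (c). It also satisfies (a) for a member $\eta$ of $F'_y$ with the largest $|A(\eta)|$. This contradicts the definition of $F'_y$. Hence
$$\Pr[E,\ \xi\text{ is not flexible}]\le1/n+e^{-K/2}.$$

*Step 2: flexible sites with small scores usually lie in $M'(\theta)$.* Given $\eta$, the minimizer of $\theta$ on a nonempty $M(\eta)$ is uniform. Thus $\Pr[E,\ |A(\eta)|<n/q]\le n/K$. We may therefore fix $\eta$ with $\zeta:=n/|A(\eta)|\le q$. Let
$$\Sigma=\{y\in A(\eta):\theta_y\le\zeta\}.$$
Its size is binomial with mean $n$.

Fix a flexible site $y$ and condition on $\theta_y\le\zeta$. Draw $\eta^1,\dots,\eta^t$ from its law $\mu$, independently of each other and of $\theta$, where $t=\lceil K^{1/4}\rceil$. Put $A_l=A(\eta^l)\setminus\{y\}$. Consider three bad events.

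- Some site $z$ in two of the sets $A_l$ has $\theta_z\le\zeta$. By (a) and (b), this has probability at most $t^2n^2/K$.
- Every $A_l$ contains a site $z$ with $\theta_z\le\zeta$ that lies in none of the other sets. These private parts are disjoint and have size at most $n/\zeta$. Since $(1-\zeta)^{n/\zeta}\ge4^{-n}$, the probability is at most $(1-4^{-n})^t$.
- The set $M'(\theta)$ is nonempty, and $\min_{M'(\theta)}\eta^l>q'$ for some $l$. By (c), the probability is at most $tne^{-K/2}$.

All three bounds tend to zero. Suppose that $M'(\theta)\ne\emptyset$ and no bad event occurs. Then for some $l$ the pair $(\theta,\eta^l)$ lies in $E$, and $y$ minimizes $\theta$ on $A(\eta^l)$. The common site of that pair is $y$, so $y\in M'(\theta)$.

Now sum over flexible sites $y$, using $|A(\eta)|\zeta=n$. Except with probability $o(1)$, a nonempty $M'(\theta)$ contains every flexible site of $\Sigma$.

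*Step 3: agreement is unlikely.* Suppose that $E$ occurs outside the exceptional events above, and that $\Sigma\ne\emptyset$. Then $\xi$ minimizes $\theta$ on $\Sigma$. It also minimizes $\eta$ among the flexible sites of $\Sigma$. Given $\eta$ and $\Sigma$, the first minimizer is uniform on $\Sigma$ and the second is fixed. The probability that they agree, or that $\Sigma$ is empty, is at most
$$\mathbb E\frac1{\max\{1,|\Sigma|\}}\le\mathbb E\frac2{1+|\Sigma|}\le\frac2n.$$
Adding the exceptional probabilities completes the proof. ∎

Recall that no worker can supply more than $L$. In the next theorem, each worker can thus supply at most a $2/N$ fraction of the optimum.

**Theorem 5.** *Let $N\ge2$, allow general path-loss functions, and consider either setting:*

1. *closed-loop charging with private sensing costs;*
2. *open-loop charging with one known sensing cost $b>0$.*

*There exist a finite site set, a budget, and a cost range (respectively, a cost $b$) such that every valid randomized mechanism has a profile with*
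$$\mathrm{OPT}\ge NL/2\qquad\text{and}\qquad\mathbb ER\le2L.$$

*Proof. Random types.* Take a large integer $K$ and put $m=K^{2KN+1}$. There are $m$ *ordinary* sites and a separate *home* site for each worker. Each worker independently draws three independent objects:

- a density $q_i$, uniform on $\{K^{-2},K^{-4},\dots,K^{-2K}\}$;
- independent uniform scores on the ordinary sites;
- an auxiliary parameter, specified below.

An ordinary site is *near* for worker $i$ if its score is at most $q_i$. Its *rank* is the number of ordinary sites with at least its score, so lower scores have higher ranks. The path loss is $1$ at the worker's home, is specified below at near sites, and is $W$ elsewhere.

We choose $W$ last, so large that $L\ge10N$ and all near path losses exceed $1$. In both constructions, near sites will satisfy
$$\ell_i\le W^{1/4}/L,\qquad \ell_ib_i\le W/L^2.$$
Rate $L/2$ at a near site then costs the BS at most $W/L^2+W/(2L)\le W/N$. With probability at least $1-e^{-K}$, some site is near for everybody, and so $\mathrm{OPT}\ge NL/2$.

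*Menus.* Fix a valid deterministic mechanism. Call a worker *hired* if its rate is at least $1$. At path loss $W$, a truthful worker receives power at most $1$ and cannot be hired.

Given the others' types, worker $i$'s *menu* is the set of contracts (site, rate and power) it can obtain by some report. Its truthful contract maximizes its utility on this menu. Every rate on the menu is at most $L$.

We claim that, with probability at least $1-2/m$ over its auxiliary parameter, there is a set $M_i$ of ordinary sites with the following properties. The set depends only on the menu and that parameter, and the properties hold for all densities and scores.

- **(P1)** If $i$ is hired at an ordinary site, that site is near and lies in $M_i$.
- **(P2)** If $M_i$ contains a near site, the BS goes to $i$'s home or to the lowest-scoring site of $M_i$.

*Setting 1.* For integers $t$, put $p_t=W^{3/4}L^{2t}$ and $\lambda_t=W/p_t$. The auxiliary parameter is an independent pair $(w,\gamma)$. Here $w$ is uniform on $\{1,\dots,m^3(4m)^{m^3}\}$, and $\gamma$ is uniform on $\{(4m)^j:0\le j<m^3\}$. The sensing cost is $p_w$, and the cost range covers all these values. A near site of rank $k$ has path loss $\lambda_{w+4k\gamma}$.

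Let $d_y(t)$ be the least integer $d\ge0$ such that some contract at $y$ has
$$P-\lambda_{t+d}\,c(r)\ge p_{t-d},$$
or $\infty$ if there is none. Put $t_k=w+(4k-1)\gamma$. Call $(w,\gamma)$ *generic* if $d_y(t_k)\notin(\gamma,4m\gamma]$ for all ordinary $y$ and all $1\le k\le m$.

These intervals are disjoint for different $\gamma$. Given $\gamma$, the law of $t_k$ is within total variation distance $m^{-3}$ of the law of $w$. Each pair $(y,k)$ therefore violates the condition with probability at most $2m^{-3}$. So genericity fails with probability at most $2/m$.

Assume genericity. Let $M_i$ consist of the ordinary sites having a contract with $P-\lambda_{w+4m\gamma}c(r)\ge p_w$. Individual rationality gives (P1).

Suppose that the lowest-scoring site $y$ of $M_i$ is near and has rank $k$. Then $d_y(t_k)\le4m\gamma$, and hence $d_y(t_k)\le\gamma$. The worker can thus obtain utility at least
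$$p_{w+(4k-2)\gamma}-Lp_w>p_{w+4(k-1)\gamma}.$$
By budget feasibility, a truthful outcome at a near site of lower rank gives at most the right-hand side. Near sites outside $M_i$ give less than $p_w$, and sites of path loss $W$ give at most $1$. This proves (P2).

*Setting 2.* Now put $b=W^{3/4}$ and $\lambda_t=W^{1/4}L^{-3^t}$. The auxiliary parameter $w$ is uniform on $\{1,\dots,m^3\}$. A near site of rank $k$ has path loss $\lambda_{w+k}$.

At path loss $\lambda_t$, every contract gives utility at most $bL^{3^t}$. Passing from $\lambda_t$ to $\lambda_{t+1}$ divides the path loss by $F=L^{2\cdot3^t}$. For a fixed contract, this changes the utility from $u$ to at least
$$Fu+(F-1)br.\tag{7}$$

Let $t_y$ be the least integer $t\ge0$ for which some contract at $y$ gives utility at least $b$ at path loss $\lambda_t$, or $\infty$ if there is none. With probability at least $1-2/m$, no ordinary site has $t_y\in[w+1,w+m+1]$. In that case, let $M_i$ consist of the ordinary sites with $t_y\le w$.

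If the worker is hired at a near site $y$ of rank $k$, then (7) gives $t_y\le w+k+1$. This proves (P1).

If the lowest-scoring site of $M_i$ is near and has rank $k$, then (7) gives the worker a contract worth at least $bL^{2\cdot3^{w+k-1}}$. This exceeds every utility available at a near site of lower rank, at a near site outside $M_i$, or at path loss $W$. This proves (P2).

*Conclusion in both settings.* Redefine $M_i$ to be empty if the auxiliary parameter is exceptional or if $|M_i|q_i<K$. At most one of the $K$ densities has $1/K<|M_i|q_i<K$. If $|M_i|q_i\le1/K$, the set contains a near site with probability at most $1/K$. By (P1), worker $i$ is hired at an ordinary site with its new $M_i$ empty with probability at most $2/m+2/K\le4/K$.

Take two workers, and condition on everything except their score vectors. If both of their sets contain near sites, (P2) forces their lowest-scoring sites to coincide, because their homes differ. Proposition 4 therefore applies.

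Two workers can be hired together only at an ordinary site. The probability that at least two are hired is thus at most $4N/K+N^2\varepsilon_K$. Consequently,
$$\mathbb ER\le L+N+NL\,(4N/K+N^2\varepsilon_K).$$
For large $K$, this gives $\mathbb E[R\mid\mathrm{OPT}\ge NL/2]\le2L$. The bound holds for every valid deterministic mechanism, and hence for every mixture of them. Some profile with $\mathrm{OPT}\ge NL/2$ therefore has expected throughput at most $2L$. ∎

In setting 2, the order $N$ is tight, since serving one fixed worker alone obtains at least $\mathrm{OPT}/N$. For the same types, Theorem 1 gives ratio $256$ under closed-loop charging. On general channels, control of the delivered power therefore changes the best worst-case ratio from $\Theta(N)$ to a constant.

## VII. Conclusion

We have shown that the site, rates and charging powers can be chosen together in dominant strategies. Under closed-loop charging and for $\Delta\ge2$, the best worst-case throughput ratio is $\Theta(\log\Delta)$, and the best worst-case utility loss is $a_1(\ln\ln\Delta+O(1))$. Here the worst case also ranges over budgets and utility parameters. We have not optimized the constants or studied running times.

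Theorem 5 uses irregular channels and very large parameters. For LoS channels, it remains open whether a constant ratio is possible for unrestricted sensing costs without a dominant worker, or for open-loop charging with a known positive sensing cost.
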